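# An approximation scheme for long persistent monitoring missions of a group of mobile agents over planar and doubling networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the dispatch of mobile agents that scan the nodes of a network, where a scan earns the probability that a Poisson event has occurred since the previous scan. Submodularity gives this problem the ratio 1/2 by sequential greedy and $1-1/e$ by continuous greedy. Both ratios refer to a single planning window, and both methods enumerate exponentially many policies. We obtain, in expectation, a fraction arbitrarily close to 1 of the optimum of the whole mission, for any number of agents with different speeds and scan times. The network is undirected and either excludes a fixed minor or has bounded doubling dimension. The rates are constant in time, the agents may idle, and the mission is long compared with the crossing, recovery and scan times. The running time does not depend on the mission length. It is quasi-polynomial when lengths, speeds and scan times vary over polynomial ranges and the longest recovery or scan time is within a polylogarithmic factor of the shortest recovery time. If every node passed must be scanned, the edge lengths must also be within a polylogarithmic factor of each other.

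*Keywords:* Multi-agent systems, Persistent monitoring, Approximation schemes.

## 1. INTRODUCTION

A small fleet of mobile sensors can watch a large area if it returns to each place at suitable times. Its routes have to be planned together, because one scan reduces the value of the next scan of the same place. The networks on which such fleets move are usually special: they are road maps, cell decompositions, or point sets in two or three dimensions. In this paper we ask how much this structure improves the guarantees available for dispatch.

We consider the event detection problem of Rezazadeh and Kia [1]. Events arrive at the nodes as Poisson processes, and the team is rewarded for the probability of finding a new event at each scan. The main theorem of [1] states that this reward is monotone and submodular. As a result, sequential greedy selection attains 1/2 of the optimum of a planning window. The same holds for all concave recovery functions [2].

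Our work is related to submodular maximization and to patrolling. Continuous greedy raises the ratio to $1-1/e$ [3], also in distributed form [4], and this is optimal for general coverage objectives unless P = NP [5]. These methods need the list of each agent's policies, which grows exponentially with the number of steps. As noted in [6], a bound for one window is not a bound for the mission. One can avoid enumeration by treating events as customers with time windows, but that routing problem has no constant-factor approximation, even on ultrametrics, unless P = NP [7]. An approximation scheme is known for concave recovery when there is no travel [8]. The results of [9, 10] concern the worst idle time, which is a different objective.

We replace the ratios 1/2 and $1-1/e$ by one arbitrarily close to 1, and we measure it against the whole mission. The result applies to long missions with constant rates on planar, minor-free and doubling networks, with agents that may idle. Theorem 4 gives a scheme that enumerates no policies and is quasi-polynomial in the parameter range stated in the abstract. Theorem 5 gives polynomial time under compulsory scanning when degrees, length ratios and time-scale ratios are bounded. To our knowledge, no ratio above $1-1/e$ was known for teams of unbounded size in either case. We claim no improvement for arbitrary graphs or short missions.

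The approach plans one window with free starting points and then plays it forward and backward. To plan the window we use the embeddings of [11, 12]. Counting route fragments by rounded size is an idea from capacitated vehicle routing [13, 14], and Theorem 5 follows the shifting method of Baker [15]. The steps specific to monitoring are the reduction to one window, the control of scan times within a multiplicative loss, and one embedding that serves the different metrics of all agents.

## 2. PRELIMINARIES

*Notation:* For finite $S\subset\mathbb R$, we write $|S+[0,s]|$ for the length of $\bigcup_{t\in S}[t,t+s]$. Real arithmetic has unit cost. We fix a graph $K$ and a number $\kappa$. A weighted graph is *geographic* if it has no $K$ minor, or if every ball of its shortest-path metric is covered by $2^\kappa$ balls of half the radius. Planar graphs and complete Euclidean graphs in a fixed dimension are examples. Implicit constants and polynomials may depend on $K$ and $\kappa$.

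*Tree decompositions:* An $n$-vertex graph of treewidth $w$ has a rooted binary tree decomposition of depth $O(\log n)$ and width $O(w)$. It can be found in time $2^{O(w)}\mathrm{poly}(n)$ [16, 17].

*Embeddings and partitions:* Let $G$ be a geographic graph with $n$ vertices and metric $d$, and let $\varphi$ be the ratio of its largest to its smallest positive distance.

**Theorem 1.** (See [11, 12]). For $\eta\in(0,1)$, one can sample in polynomial time a weighted graph $H$ that contains the vertices of $G$ and has treewidth $\mathrm{poly}(\log n,\log\varphi,1/\eta)$. For all vertices $u,v$ of $G$, we have $d_H(u,v)\ge d(u,v)$ always and $\mathrm E[d_H(u,v)]\le(1+\eta)d(u,v)$. □

**Theorem 2.** (See [18, 19]). For $r>0$, one can sample in polynomial time a partition of the vertices into parts of $d$-diameter at most $r$ that separates any $u,v$ with probability $O(d(u,v)/r)$. □

## 3. PROBLEM DEFINITION

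### 3.1 Problem setting

A team of $M$ agents moves on a connected undirected graph $G$ with node set $\mathcal V$, $N$ nodes, edge lengths $\ell_e>0$ and metric $d$. Node $v$ has a rate $\lambda_v\in[\lambda_{\min},\lambda_{\max}]$, with $\lambda_{\min}>0$, and a weight $w_v\ge0$. A scan of $v$ made $t$ time units after the previous one earns
$$w_v(1-e^{-\lambda_v t}).\tag{1}$$
Simultaneous scans count once, and the last scans before the mission occur at times at most 0. The model of [1] has $w_v=1$. A weight of zero represents a junction.

Agent $i$ has speed $c_i>0$ and needs time $\delta_i>0$ to process a scan. Let $\tau_i(u,v)$ be the least time from its scan of $u$ to its scan of $v$, so $\tau_i(u,u)=\delta_i$. For $u\ne v$ we allow either of two rules.

- Under *compulsory scanning*, as in [1], the agent scans every node it passes. Then $\tau_i$ is the shortest-path distance for the edge weights $\delta_i+\ell_e/c_i$.
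- Under *optional scanning*, it may pass without scanning. Then $\tau_i(u,v)=\delta_i+d(u,v)/c_i$.

In both cases $\tau_i(u,v)=\sigma_i+m_i(u,v)$ for $u\ne v$, where $m_i$ is a metric. We have $\sigma_i=0$ under the first rule and $\sigma_i=\delta_i$ under the second.

*Assumption 1.* The rates are constant in time, and an agent may idle at a node for any length of time.

*Assumption 2.* Under optional scanning, $G$ is geographic with the lengths $\ell_e$. Under compulsory scanning, $G$ is geographic with unit lengths.

Arbitrary idling is an addition to the model of [1], where an agent waits by repeating scans. The optimum that we compare with may also idle.

A *policy* of agent $i$ is a list of scans $(v_j,t_j)$ with $t_{j+1}-t_j\ge\tau_i(v_j,v_{j+1})$. A *plan* gives each agent one policy, possibly empty. Since (1) is increasing and subadditive in $t$, extra scans never lower the total reward. Compulsory intermediate scans may therefore be left off the list.

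### 3.2 Objective statement

Let $\mathrm{OPT}$ be the supremum of the total reward over plans in $[0,T]$ that respect the agents' starting nodes. Our objective is a plan whose reward is close to $\mathrm{OPT}$. Fix $\varepsilon\in(0,1/25)$ and define
$$\theta=\max\{1/\lambda_{\min},\ \max_i\delta_i\},\qquad \Lambda=\lambda_{\max}\theta,\qquad D=\max_{i,u,v}\tau_i(u,v),$$
$$g=\theta\ln(1/\varepsilon),\qquad L=g/\varepsilon .$$
Let $\Phi\ge2$ bound the ratio of any two edge lengths, any two speeds and any two processing times. Let $\beta=\ell_{\max}/\ell_{\min}$ under compulsory scanning and $\beta=1$ otherwise.

For a set $S=\{t_1<\dots<t_r\}$ of scan times of $v$, put
$$F_v(S)=w_v\Big(1+\sum_{j=2}^r\big(1-e^{-\lambda_v(t_j-t_{j-1})}\big)\Big),\qquad F_v(\emptyset)=0.\tag{2}$$
For a plan $Q$, let $F(Q)$ be the sum of (2) over the nodes. A *window plan* is a plan whose starting nodes are free. Let $W^\star$ be the supremum of $F$ over window plans in $[0,L)$. We assume $W^\star>0$, since otherwise all weights vanish. The next result shows that one window suffices.

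**Lemma 3.** (Reduction to one window). Let $T\ge(D+L)/\varepsilon$, and let $Q$ be a window plan in $[0,L']$ with $L'=(1+4\varepsilon)L$. Then $Q$ yields a mission plan with reward at least $(1-9\varepsilon)\,\mathrm{OPT}\cdot F(Q)/W^\star$.

*Proof.* Cover $[0,T]$ by at most $T/L+1$ half-open windows of length $L$. Within a window, the first scan of $v$ earns at most $w_v$. Hence $\mathrm{OPT}\le(1+\varepsilon)(T/L)W^\star$.

Use the first $D$ time units to bring each agent to its first node in $Q$. Then make passes of length $L'$, each preceded by a pause of length $g$. The passes alternate between $Q$ and its time reversal, which is feasible because $\tau_i$ is symmetric. Each agent begins a pass at the node where it ended the previous one, and the pause satisfies $g\ge\delta_i$.

In every pass, the first listed scan of a node comes at least $g$ after its previous listed scan. Since $e^{-\lambda_v g}\le\varepsilon$, the pass earns at least $(1-\varepsilon)F(Q)$. The number of complete passes is at least
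$$\frac{T-D}{(1+5\varepsilon)L}-1\ \ge\ (1-7\varepsilon)\frac TL .$$
Finally, $(1-\varepsilon)(1-7\varepsilon)/(1+\varepsilon)\ge1-9\varepsilon$. □

## 4. AN APPROXIMATION SCHEME FOR PERSISTENT MONITORING

By Lemma 3, it remains to plan one window, and we may lengthen that window slightly. This slack pays for rounding the agents, the network and the scan times. Our main result follows. The auxiliary results used in its proof are in the Appendix.

**Theorem 4.** (Near-optimal dispatch). Let Assumptions 1 and 2 hold, and let $T\ge(D+L)/\varepsilon$. Then Algorithm 1 returns a feasible plan with expected reward at least $(1-22\varepsilon)\,\mathrm{OPT}$. The plan is described by one window, and it is computed in time
$$\exp\big(\mathrm{poly}(\log(NM\Phi),\ \Lambda,\ \beta,\ 1/\varepsilon)\big).\qquad\square$$

To construct the algorithm, we round each $1/c_i$ and $\delta_i$ up to an integer power of $1+\varepsilon$. Agents with the same rounded pair form a *type* $a$, with $M_a$ members and parameters $\delta_a,\sigma_a,m_a$. There are $O(\varepsilon^{-2}\log^2\Phi)$ types. Rounding multiplies each parameter by a factor between 1 and $1+\varepsilon$.

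Next, we set
$$h=\varepsilon/\lambda_{\max},\quad J=\lceil L/h\rceil,\quad \omega=h/(2J),\quad \gamma=(1+\varepsilon)^3,\quad \eta=\varepsilon^2/(2J).$$
Then $J=O(\Lambda\varepsilon^{-2}\ln(1/\varepsilon))$, $\gamma\le2$ and $\gamma L+h\le L'$. The *grid* consists of the $O(J^2)$ multiples of $\omega$ in $[0,L']$. Lemma A.9 supplies a random graph $H$ of small treewidth that contains $\mathcal V$. Each type has its own edge lengths on $H$, and the resulting distances satisfy, for $u,v\in\mathcal V$,
$$m_a^H(u,v)\ge m_a(u,v),\qquad \mathrm E[m^H_a(u,v)]\le(1+\eta)m_a(u,v).\tag{3}$$

We describe plans on $H$ by two kinds of objects.

- An *opening* $(a,v,q)$ puts a new agent of type $a$ at node $v$, where it scans at grid time $q$.
- A *leg* with label $(a,p,q)$, for grid times $p<q$, is a walk in $H$ between two nodes of $\mathcal V$. It carries a list of scans along the walk, the last of which is at its final node. Its *cost* is its type-$a$ length plus $\sigma_a$ per scan.

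A leg is *admissible* if its cost and $\delta_a$ are both at most $q-p$, and it has only its final scan whenever $q-p>3h$. All scans of an opening or a leg are *credited* at time $q$.

A *grid plan* is a multiset of openings and admissible legs with at most $M_a$ openings of each type $a$. It must also be *balanced*: for each $(a,v,p)$, the type-$a$ legs that start at $v$ at time $p$ are no more numerous than the type-$a$ openings and legs that end there at that time. Its *value* is the sum of $F_v$ over the sets of credited times.

**Algorithm 1** Mirrored Window Dispatch

1. Round the agents into types.
2. Sample $H$ by Lemma A.9.
3. Compute a grid plan by Lemma A.10.
4. Convert it into a window plan $Q$ by Lemma 6.
5. Execute $Q$ forward and backward as in Lemma 3.

**Lemma 6.** (Executing a grid plan). A grid plan of value $U$ yields a window plan $Q$ in $[0,L']$ with $F(Q)\ge e^{-6\varepsilon}U$.

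*Proof.* Give each opening its own agent. By balance, we can assign the legs in time order so that each leg goes to an agent that scanned its starting node $u$ at its starting time $p$.

In a leg, keep the final scan and one scan of each other scanned node different from $u$. Consecutive scanned nodes, beginning with $u$, are now distinct, unless the only remaining scan is at $u$. In the first case, (3) and the triangle inequality show that the time needed is at most the cost of the leg. In the second case, it is at most $\delta_a$. Thus the agent can make these scans in order, and by idling it can make the last one exactly at time $q$.

Every scan credited at $q$ now has an actual scan of the same node in $[q-3h,q]$. For a removed scan of $u$, this is the scan at time $p$. Apply Lemma A.8(iii) with $\rho=3h$. □

Let $Z=2JM(N+1)(|V(H)|+1)$. The *size* of a grid plan is its total number of legs, scans and edge traversals. We call a grid plan *slack* if its size is at most $Z$ and every leg costs at most $(q-p)/(1+\varepsilon)$.

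**Lemma 7.** (Existence of a good grid plan). For every window plan $Q^\star$ in $[0,L)$, the largest value of a slack grid plan has expectation at least $(1-\varepsilon)e^{-6\varepsilon}F(Q^\star)$.

*Proof.* Divide time into slots of length $h$. For an agent $i$ of type $a$ with a nonempty policy, call its first and last scans in each slot *key scans*. Let their times be $t_1<\dots<t_r$, so $r\le2J$. Define
$$q_1=\omega\lceil\gamma t_1/\omega\rceil,\qquad q_j=q_{j-1}+\omega\lceil\gamma(t_j-t_{j-1})/\omega\rceil .$$
Then $0\le q_j-\gamma t_j\le j\omega\le h$.

The first key scan becomes an opening at $q_1$. For $j\ge2$, take the scans in $(t_{j-1},t_j]$ and keep the last scan of each node. Starting from the previous key node, join them by shortest type-$a$ paths in $H$. This gives a leg with label $(a,q_{j-1},q_j)$ and at most $N$ scans.

If the two key scans lie in different slots, the leg has only its final scan. Otherwise $q_j-q_{j-1}\le\gamma h+\omega\le3h$. Moreover, $\delta_a\le(1+\varepsilon)(t_j-t_{j-1})\le q_j-q_{j-1}$.

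Let $X$ be the cost of the leg, and let $X_0$ be the same sum with $m_a$ in place of $m_a^H$. We have $\tau_i(u,v)\ge\sigma_i+m_i(u,v)$ for all $u,v$, including $u=v$. The triangle inequality therefore gives $X_0\le(1+\varepsilon)(t_j-t_{j-1})$. By (3), $X-X_0$ is nonnegative and has mean at most $\eta X_0$. Markov's inequality gives
$$\Pr[X>(1+\varepsilon)X_0]\le\eta/\varepsilon=\varepsilon/(2J).$$

Discard the agent if this event occurs for any of its legs. Each agent is retained with probability at least $1-\varepsilon$. Every retained leg costs at most
$$(1+\varepsilon)^2(t_j-t_{j-1})\le(q_j-q_{j-1})/(1+\varepsilon).$$
Each leg has at most $N|V(H)|$ edge traversals, so the retained agents form a slack grid plan.

An original scan at time $t$ by a retained agent has a credited scan of the same node in $[\gamma t,\gamma t+3h]$. The claim follows from parts (ii), (iii) and (iv) of Lemma A.8. □

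*Proof of Theorem 4.* By Lemma A.10, step 3 finds a grid plan at least as valuable as every slack grid plan. The algorithm does not depend on $Q^\star$, so Lemmas 6 and 7 give
$$\mathrm E[F(Q)]\ge(1-\varepsilon)e^{-12\varepsilon}W^\star\ge(1-13\varepsilon)W^\star .$$
Lemma 3 then gives the ratio $(1-9\varepsilon)(1-13\varepsilon)\ge1-22\varepsilon$. The running time follows from Lemmas A.9 and A.10 and the bounds on $J$ and $\eta$. □

The method of [1] takes polynomial time when the degree and the number of steps in a window are bounded. In that regime, with the time-scale and length ratios also bounded, the scheme can be made polynomial.

**Theorem 5.** (Polynomial running time). Under the hypotheses of Theorem 4, suppose that scanning is compulsory, and let $\delta_{\min}=\min_i\delta_i$. If $\varepsilon$ is fixed and $\Lambda$, $\beta$, $\theta/\delta_{\min}$ and the maximum degree of $G$ are bounded, then the guarantee of Theorem 4 is attained in time polynomial in $N$ and $M$.

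*Proof.* Let $k=\lceil L/\delta_{\min}\rceil$, which is bounded. Take a window plan $Q^\star$ in $[0,L)$ with all its intermediate scans listed. Each policy traverses at most $k$ edges.

Apply Theorem 2 with unit lengths and $r=O(k/\varepsilon)$, so that each edge is cut with probability at most $\varepsilon/k$. Every part has a bounded number of nodes. Discard the agents whose policies meet two parts. Each agent survives with probability at least $1-\varepsilon$.

Let $\omega'=\varepsilon\min\{\delta_{\min},1/\lambda_{\max}\}$, so $L/\omega'$ is bounded. Round $\delta_i$ and $\ell_{\max}/c_i$ up to multiples of $\omega'$. If $\ell_{\max}/c_i>\beta L$, the agent crosses no edge in $Q^\star$, and we treat it as immobile within the window. This gives a bounded number of types and lengthens each step by at most $2\omega'$.

Move each scan from time $t$ to $\omega'\lceil(1+3\varepsilon)t/\omega'\rceil\le L'$. Consecutive scans of an agent were at least $\delta_{\min}$ apart, so their gap grows by at least $3\varepsilon\delta_{\min}-\omega'\ge2\omega'$. The policies are thus feasible for the rounded types. By Lemma A.8, their expected value is at least $(1-\varepsilon)e^{-2\varepsilon}F(Q^\star)$.

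Each part has a bounded number of such discretized policies for each type, and using one twice gains nothing. We enumerate the sets of policies in each part. Values add over the parts, so a knapsack recursion on the number of agents used of each type finds the best combination with $(M+1)^{O(1)}$ states. Lemma 3 completes the proof. □

## 5. DEMONSTRATIVE EXAMPLES

We give two analytical examples. The first shows that sequential greedy can lose half the reward on a planar network, even when its horizon is the whole mission.

Let $\nu=1/n$. Take a cycle of $n$ nodes of weight $\nu$ with edges of length $\nu^2/2$. Join one of them by an edge of length 2 to a node $u$ of weight $1+\nu$. All rates are 1, and all nodes were last scanned at time 0. Two agents start at $u$ with processing time $\nu^2/2$. Their speeds are 1 and $\nu^2/2$.

Keeping the slow agent at $u$ and sending the fast agent around the cycle earns $(2-O(\nu))T$ for large $T$. The fast agent can imitate the slow one, so greedy may serve it first. Suppose it crosses the long edge $m$ times and spends time $t$ on the cycle. A stay of length $s$ in a region of total weight $w$ earns at most $w(1+s)$, so its reward is at most $(1+\nu)(T+1-m)-\nu t$. Comparison with staying at $u$ shows that its best policy has $m+\nu t=O(\nu^2T+1)$.

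Node $u$ pays the team at most $(1+\nu)T$. The cycle pays at most $t+m+1$ to the fast agent and $\nu(2T+1)$ to the slow one. Greedy therefore attains only $1/2+O(\nu)$ of the optimum, whereas Theorem 4 applies to this instance for large $T$.

The second example is the grid with horizontal, vertical and diagonal edges used in the simulations of [1]. With unit lengths its metric is the $\ell_\infty$ distance, so Assumption 2 holds for grids of every size, with $\beta=1$. If the rate map of the first simulation is held fixed, then $\lambda_{\max}/\lambda_{\min}\le12$. For fixed scan times and idling agents, Theorem 5 applies to long missions, whatever the number of agents and their speeds.

## 6. CONCLUSION AND FUTURE WORK

We showed that the ratios 1/2 and $1-1/e$ are not barriers for long monitoring missions on minor-free and doubling networks. With constant rates and idling agents, one window played forward and backward comes arbitrarily close to the mission optimum. The exponents in the running times are large, so the result concerns approximability and is not yet a practical dispatcher. It remains open whether the dependence on $\Lambda$ can be removed, and whether time-varying rates or one-way corridors admit a similar scheme.

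## Appendix A.

**Lemma A.8.** (Stability of the window reward).

(i) With $\lambda=\lambda_v$, we have $F_v(S)=w_v\int_0^\infty\lambda^2e^{-\lambda s}\,|S+[0,s]|\,ds$.

(ii) For $\gamma\ge1$, we have $F_v(\gamma S)\ge F_v(S)$.

(iii) If every point of $S$ is within $\rho$ of a point of $S'$, then $F_v(S)\le e^{2\lambda_v\rho}F_v(S')$.

(iv) If each agent of a plan $Q$ is retained with probability at least $1-\varepsilon$, with arbitrary dependence, then the retained plan has expected value at least $(1-\varepsilon)F(Q)$.

*Proof.* For nonempty $S$, we have $|S+[0,s]|=s+\sum_{j\ge2}\min\{s,t_j-t_{j-1}\}$. Part (i) follows from
$$\int_0^\infty\lambda^2e^{-\lambda s}s\,ds=1,\qquad\int_0^\infty\lambda^2e^{-\lambda s}\min\{s,t\}\,ds=1-e^{-\lambda t}.$$
Part (ii) is immediate from (2).

For (iii), note that $S+[0,s]\subset S'+[-\rho,s+\rho]$. Hence $|S+[0,s]|\le|S'+[0,s+2\rho]|$, and we substitute $s'=s+2\rho$ in (i).

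For (iv), each point of $S+[0,s]$ is covered by a scan of some agent. It remains covered with probability at least $1-\varepsilon$, and we integrate using (i). □

**Lemma A.9.** (One host graph for all types). Under Assumption 2, one can sample in polynomial time a graph $H$, with edge lengths for each type, that satisfies (3) and has treewidth $\mathrm{poly}(\log(N\Phi),\beta,1/\eta)$.

*Proof.* Under optional scanning, $m_a=d/c_a$, so we apply Theorem 1 and divide the lengths by $c_a$.

Under compulsory scanning the metrics need not be proportional. Subdivide every edge of $G$ once to obtain a triangle-free graph $G^\circ$. With unit lengths, $G^\circ$ is geographic for suitably enlarged $K$ and $\kappa$. Indeed, subdivision creates no $K_r$ minor for $r\ge4$, and a unit-length doubling graph has bounded degree.

Apply Theorem 1 to $G^\circ$ with accuracy $\eta/(2\beta)$. Call the result $H_0$, with metric $d_0$ and treewidth $w_0$. An edge $xy$ of $G^\circ$ is *good* if $d_0(x,y)<2$. Let $H$ consist of $H_0$ and all good edges.

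We first bound the treewidth. Grow a shortest-path forest in $H_0$ from all vertices of $G^\circ$. It partitions $H_0$ into connected cells, each rooted at a nearest vertex of $G^\circ$. Let $xy$ be good, let $b$ lie on a shortest $x$–$y$ path in $H_0$, and let $z$ be the root of the cell of $b$. Since $d_0(z,b)\le\min\{d_0(x,b),d_0(y,b)\}$, both $d_0(z,x)$ and $d_0(z,y)$ are at most $d_0(x,y)<2$.

Thus $z$ is equal or adjacent in $G^\circ$ to each of $x$ and $y$. There are no triangles, so $z\in\{x,y\}$. It follows that the cells of $x$ and $y$ are adjacent in $H_0$.

Now take a tree decomposition of $H_0$ and add to each bag the roots of the cells that it meets. The bags meeting a cell form a subtree, and adjacent cells meet a common bag. We obtain a decomposition of $H$ of width at most $2w_0+1$.

For type $a$, give each half of an edge $e$ of $G$ the length $(\delta_a+\ell_e/c_a)/2$. Let $B_a=(\delta_a+\ell_{\max}/c_a)/2$, and multiply the lengths of $H_0$ by $B_a$. Since $d_0$ dominates the unit-length metric of $G^\circ$, no type-$a$ distance is contracted.

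If $xy$ is not good, then $d_0(x,y)\le2(d_0(x,y)-1)$. Replacing such an edge by its path in $H_0$ therefore adds at most $2B_a\mathrm E[d_0(x,y)-1]\le\eta B_a/\beta$ in expectation. This is at most $\eta$ times the type-$a$ length of $xy$. Summing along a shortest path proves (3). □

**Lemma A.10.** (Computing a grid plan). If $H$ has treewidth $w$, one can find a grid plan at least as valuable as every slack grid plan in time $\exp(\mathrm{poly}(w,J,\log Z,\log\Phi,1/\varepsilon))$.

*Proof.* Call the edges of $H$ and the nodes of $\mathcal V$ *items*. Take a balanced tree decomposition and attach each item to a bag containing it, using balanced binary trees. This gives a binary tree of depth $O(\log Z)$ whose leaves are the items. Each tree vertex $X$ has a set $B_X$ of $O(w)$ vertices of $H$. This set contains every vertex touched both by an item below $X$ and by an item not below $X$.

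We use only labels with $\delta_a\le q-p$. A leg is a sequence of *atoms* with a common label, and each atom belongs to one item. With markers $\vdash$ and $\dashv$ for the two ends of a leg, the atoms are:

- a start $\vdash\to v$, of cost 0;
- an edge traversal $x\to y$, whose cost is its type-$a$ length;
- a scan $v\to v$, of cost $\sigma_a$, allowed only if $q-p\le3h$;
- a final scan $v\to\dashv$, of cost $\sigma_a$.

An opening is a single atom at its node. The number of atoms equals the size of the plan.

Let $\Delta$ be the depth of the tree times $\lceil\log_2Z\rceil$. Put $\zeta=\varepsilon/(2\Delta+2)$ and $\xi=\varepsilon\omega/(4Z)$. We round costs up to the set $\{\xi(1+\zeta)^j:j\ge0\}$ and discard values above $L'$.

A *fragment* is a sequence of atoms with a common label and matching consecutive ends. Its *signature* consists of its label, its two ends and a rounded upper bound on its cost. The signature of an opening is its type. A *join* concatenates two fragments with the same label at a common vertex and rounds up the sum of their bounds.

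A *state* at $X$ is a multiset of at most $Z$ signatures whose ends are markers or lie in $B_X$. The number of possible signatures is $\mathrm{poly}(w,J,\log Z,\log\Phi,1/\varepsilon)$, so the number of states is within the claimed bound. For each state we store the best value found and a set of fragments realizing it.

*Recursion.* At an edge leaf, we enumerate the multisets of at most $Z$ traversals, each with value zero. At a node leaf $v$, we enumerate the multisets of at most $Z$ atoms that are balanced at $v$. The value is $F_v$ of their credited times.

At an internal vertex $X$, we take the union of one state from each child and add their values. We apply any sequence of joins and retain every result that is a state at $X$. The possible results are found by a graph search over multisets of signatures with ends in the children's sets, which takes time within the same bound.

At the root, we accept a state if it has at most $M_a$ openings of each type $a$, and every other signature runs from $\vdash$ to $\dashv$ with bound at most $q-p$. We return the best accepted state.

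*Soundness.* Bounds never underestimate costs, so an accepted state consists of openings and admissible legs. Joins neither create nor remove atoms. The balance conditions and credited times fixed at the leaves are therefore those of the final plan, and the stored value is its value.

*Completeness.* Fix a slack grid plan. For each $X$, consider its openings below $X$ and the maximal runs of consecutive atoms of its legs that belong to items below $X$. Each end of a run is a marker or lies in $B_X$. A run at $X$ is a concatenation of at most $Z$ runs at its children, which can be joined in $\lceil\log_2Z\rceil$ rounds of pairwise joins.

Follow these joins from the leaves to the root. Each atom is rounded once initially and takes part in at most $\Delta$ joins. The final bound of a leg is thus at most
$$(1+\zeta)^{\Delta+1}\Big(\frac{q-p}{1+\varepsilon}+Z\xi\Big)\le e^{\varepsilon/2}\Big(1-\frac\varepsilon2\Big)(q-p)\le q-p,$$
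where we used $Z\xi\le\varepsilon(q-p)/4$. Intermediate bounds are no larger, so none is discarded.

By induction, the resulting state at each $X$ is stored with a value at least the plan's value on the nodes below $X$. The state at the root is accepted, which proves the claim. □
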